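# On Unambiguous Batch Teaching: VCD Examples Suffice under Prime-Power Symmetry, and 2·VCD+1 Examples Bound the Ambiguity in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A teaching model is unambiguous if the learner can interpret a sample without knowing which of the model's teachers produced it. Mansouri, Simon, Singla and Zilles gave a batch teaching model whose complexity is at most the VC-dimension (VCD). Their model is ambiguous, and they asked whether this is unavoidable. We study the question for finite classes of VC-dimension $d$ and for *neutral* models, which ignore the names of the instances. First, we give a neutral model of complexity at most $d$ that satisfies their three postulates. It is unambiguous on every class whose symmetries permute the concepts as a group of prime-power order. Second, with no assumption on the symmetries, we show that $2d+1$ examples suffice to bound the ambiguity by a function of $d$ alone. The proofs combine polynomial interpolation with counting modulo a prime and with a coupling of random teaching sets. We do not settle whether one batch of $O(d)$ examples can remove all ambiguity on every class.

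## 1 Introduction

In machine teaching, a helpful teacher selects a few labeled examples from which a learner must recover a target concept. A long-standing goal is to decide whether this can be done, without unfair agreements between the two parties, using a number of examples linear in VCD. For the collusion-freeness of Goldman and Mathias [1996], the answer is now known to be negative. The worst-case recursive teaching dimension (RTD) is quadratic in VCD [Hu et al., 2017, Chen et al., 2026], and so is the worst-case no-clash teaching dimension (NCTD) [Benevides et al., 2026].

This gives new weight to the approach of Mansouri et al. [2022], who replaced collusion-freeness by three postulates. Their parameter $\mathrm{STD}_{\min}$ satisfies these postulates and is at most VCD. However, their proof processes the instances in an arbitrary order, which the learner needs to know, and different optimal teachers may attach different meanings to one sample. Their supplementary material shows how severe this can be: replicating the domain leaves VCD unchanged, yet lets a single example stand for at least half of all concepts. They ended by asking whether ambiguity is inherent in natural models whose complexity is bounded by VCD.

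Fixing a numbering of the instances would dispose of this question trivially. We therefore consider only *neutral* models, which do not depend on the names of the instances. Every model studied by Mansouri et al. is neutral. The obstacle then is symmetry: a sample cannot identify a concept if some symmetry of the class fixes the sample and moves the concept. Symmetry plays the same role in the theory of coordination without a common language [Crawford and Haller, 1990].

For a finite class of VC-dimension $d$, our results are as follows.

- If the symmetries permute the concepts as a group of prime-power order, then $d$ examples suffice for unambiguous teaching, in a model satisfying all three postulates (Section 4). The sample bound extends to multiclass problems, with the DS dimension in place of VCD (Section 6).
- In every class, each concept has a sample of size at most $d$ whose stabilizer moves the concept to at most $(2d)^{O(d)}$ places. Consequently, $2d+1$ examples suffice to make the ambiguity independent of the sizes of the class and of the domain (Section 5).

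To our knowledge, the best published bound in terms of $d$ alone for an unambiguous neutral model is the bound $O(d^2)$ on RTD. Our results fall short of a full answer to the question: for arbitrary symmetry groups and one batch of linear size, we bound the ambiguity but do not eliminate it.

## 2 Preliminaries

A *concept class* $\mathcal C$ is a nonempty set of functions from a finite domain $X$ to $\{0,1\}$. A *sample set* for $C\in\mathcal C$ is a subset of $\{(x,C(x))\mid x\in X\}$. We write $\mathcal C[S]$ for the set of concepts consistent with $S$, and $\mathbf 1_S$ for its indicator function on $\mathcal C$. If $\mathcal C[S]=\{C\}$, then $S$ is a *teaching set* for $C$ wrt $\mathcal C$.

A *teacher* $T$ assigns a sample set to each concept. Its *order* $\mathrm{ord}(T)$ is the largest size of these sets. It is an *antichain teacher* if $T(C)\not\subseteq T(C')$ whenever $C\ne C'$.

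A set $X'\subseteq X$ *preserves* $\mathcal C$ if distinct concepts have distinct restrictions to $X'$. Writing $\mathcal C{\downarrow}_{X'}$ for the restricted class, we put
$$\mathrm{VCD}_{\min}(\mathcal C)=\min\{\mathrm{VCD}(\mathcal C{\downarrow}_{X'})\mid X'\text{ preserves }\mathcal C\}\le \mathrm{VCD}(\mathcal C).$$

A *teaching model* specifies a nonempty set of admissible teachers for each class. Its *complexity* on a class is the least order of an admissible teacher. Admissible teachers of that order are called *optimal*.

**Definition 1 (Mansouri et al. [2022])** *A model is* class-monotonic *if passing to a subclass never increases its complexity. It is* domain-monotonic *if passing to a preserving subdomain never decreases its complexity. It has the* antichain property *if all its teachers are antichain teachers. It is* unambiguous *on $\mathcal C$ if its optimal teachers, taken together, assign each sample set to at most one concept.*

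The first three properties are the postulates of Mansouri et al. About recursive teaching [Zilles et al., 2011], we use that it is unambiguous, that it is monotonic in both senses, and that it has optimal antichain teachers [Mansouri et al., 2022, Theorem 21, Table 2, Proposition 8]. We also use the following results.

**Theorem 2** *There are absolute constants $c_1,c_2,c_3\ge1$ such that the following hold for every class $\mathcal C$ with $\mathrm{VCD}(\mathcal C)\le d$, where $d\ge1$.*

1. *[Hu et al., 2017] Some concept has a teaching set wrt $\mathcal C$ of size at most $c_1d^2$.*
2. *[Blumer et al., 1989] Let $C\in\mathcal C$, let $P$ be a distribution on $X$, and let $0<\varepsilon\le1$. Draw at least $c_2(d/\varepsilon)\log(2/\varepsilon)$ instances independently from $P$. With probability at least $3/4$, they distinguish $C$ from every concept that differs from $C$ on a set of probability at least $\varepsilon$.*
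3. *[Huang and Lu, 2026; see Zhou et al., 2026, Theorem 1] $\mathrm{RTD}(\mathcal C)\le c_3\,d\log^2\big(2+(\log|\mathcal C|)/d\big)$.*

Logarithms are to base 2. The third statement is needed only for Corollary 13.

For $A\subseteq X$, let $m_A(C)=\prod_{x\in A}C(x)$. This is the indicator of the sample that labels all of $A$ positively. The next lemma is familiar from algebraic proofs of Sauer's Lemma [Smolensky, 1997, Gurvits, 1997]. We need both its integer coefficients and the fact that it stays inside a given set $Y$.

**Lemma 3** *Let $Y\subseteq X$ satisfy $\mathrm{VCD}(\mathcal C{\downarrow}_Y)\le k$. Every integer-valued function on $\mathcal C$ that depends only on the labels in $Y$ is an integer combination of the functions $m_A$ with $A\subseteq Y$ and $|A|\le k$.*

**Proof.** The function is an integer combination of indicators of labelings of $Y$. Each indicator is a product of factors $C(x)$ or $1-C(x)$, and hence an integer combination of functions $m_A$ with $A\subseteq Y$.

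If $|A|>k$, then some labeling of $A$ is realized by no concept. The corresponding product vanishes on $\mathcal C$, and its expansion contains $m_A$ with coefficient $\pm1$. Thus $m_A$ is an integer combination of functions $m_B$ with $B\subsetneq A$. Induction on $|A|$ completes the proof. $\square$

## 3 Neutral Teaching Models

A bijection $g$ between domains acts on concepts by $(gC)(gx)=C(x)$ and on sample sets by $gS=\{(gx,b)\mid(x,b)\in S\}$. It acts on teachers by $(gT)(gC)=g(T(C))$.

The *symmetries* of $\mathcal C$ are the permutations $g$ of $X$ with $g\mathcal C=\mathcal C$. They form a group $G=G(\mathcal C)$. For a subgroup $H\le G$, we write $H_S=\{g\in H\mid gS=S\}$. An element of $H_S$ may permute the examples of $S$, because a batch is unordered.

**Definition 4 (Neutrality)** *A model is* neutral *if, for every bijection $g$, a teacher $T$ is admissible for $\mathcal C$ exactly when $gT$ is admissible for $g\mathcal C$.*

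**Definition 5 (Ambiguity)** *The* ambiguity *of a model on $\mathcal C$ is the largest number of concepts to which its optimal teachers, taken together, assign one sample set. For a teacher $T$ and a subgroup $H\le G$, let*
$$\mathcal L^H_T(S)=\{gC\mid g\in H,\ C\in\mathcal C,\ g(T(C))=S\}.$$
*We put $\mathrm{amb}(T)=\max_S|\mathcal L^G_T(S)|$.*

A model is thus unambiguous exactly when its ambiguity is 1. The list $\mathcal L_T^H(S)$ contains the possible meanings of $S$ for a learner who knows $T$ only up to a symmetry in $H$.

**Proposition 6** *If $T$ is an optimal teacher of a neutral model, then the ambiguity of the model on that class is at least $\mathrm{amb}(T)$. Conversely, choose one class from each isomorphism type and one teacher $T$ for it. Then some neutral model has complexity $\mathrm{ord}(T)$ and ambiguity $\mathrm{amb}(T)$ on every class of that type.*

**Proof.** In the first case, all teachers $gT$ with $g\in G$ are optimal. Together they assign $S$ to exactly the concepts in $\mathcal L^G_T(S)$. For the converse, declare precisely the images of the chosen teachers under bijections to be admissible. $\square$

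It therefore suffices to construct single teachers with small $\mathrm{amb}(T)$. For a class without nontrivial symmetries, every injective teacher has $\mathrm{amb}(T)=1$. The difficulty lies entirely in symmetric classes.

As an illustration, consider the following ten subsets of $\{1,\dots,6\}$:
$$123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246.$$
They are the triangles of the six-vertex projective plane, and its symmetries permute them transitively. Of any triple and its complement, exactly one is a concept. Hence no triple is shattered, and $\mathrm{VCD}=2$. Any two examples on distinct instances are consistent with two or three concepts, so $\mathrm{RTD}>2$.

Now consider $S=\{(1,1),(2,0)\}$, which is consistent with $134$, $145$ and $156$. A symmetry fixing $S$ permutes the concepts $123$ and $126$. It therefore preserves $\{3,6\}$ and fixes $145$. So the images of $S$ teach the class unambiguously with two examples. What makes this work is that a group of order two acts on an odd number of consistent concepts. We show next that a suitable count can always be arranged.

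## 4 Unambiguous Teaching under Prime-Power Symmetry

The following proof views teaching as a matching problem, as do Simon and Telle [2025]. Its combination of low polynomial degree with orbit counting modulo a prime is in the spirit of Rivest and Vuillemin [1976].

**Theorem 7** *Let $\mathcal C$ be any class, $H\le G(\mathcal C)$ any subgroup, $p$ any prime, and $k=\mathrm{VCD}_{\min}(\mathcal C)$. There is a teacher $T$, all of whose sets have size $k$, such that every nonempty list $\mathcal L_T^H(S)$ is a single orbit of $H_S$ whose size is not divisible by $p$. The same conclusion holds for a teacher whose sets have size at most $k$ and contain only positive examples.*

**Proof.** Let $\mathcal S$ be the family of all sample sets of size $k$. For the last assertion, let $\mathcal S$ instead be the family of all positive sample sets of size at most $k$. Both families are $H$-invariant.

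Apply Lemma 3 to a preserving set $Y$ that attains $\mathrm{VCD}_{\min}(\mathcal C)$. It shows that the functions $m_A$ with $|A|\le k$ generate all integer-valued functions on $\mathcal C$. Moreover,
$$\mathbf 1_S=\mathbf 1_{S\cup\{(x,0)\}}+\mathbf 1_{S\cup\{(x,1)\}}$$
for every instance $x$ not occurring in $S$. So, for either choice of $\mathcal S$, the functions $\mathbf 1_S$ with $S\in\mathcal S$ span $\mathbb F_p^{\mathcal C}$.

Form a matrix $M$ over $\mathbb F_p$ with one row for each $H$-orbit $O\subseteq\mathcal C$ and one column for each $H$-orbit $[S]\subseteq\mathcal S$. Its entries are
$$M(O,[S])=|O\cap\mathcal C[S]|\bmod p.$$
They do not depend on the representative $S$, because $O$ is $H$-invariant.

We claim that the rows are linearly independent. Suppose $\sum_O a_OM(O,[S])=0$ for all $S\in\mathcal S$, and define $f(C)=a_O$ for $C\in O$. Then $\sum_C f(C)\mathbf 1_S(C)=0$ for all $S\in\mathcal S$. Since these indicators span $\mathbb F_p^{\mathcal C}$, we obtain $f=0$.

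Consequently, some square submatrix containing all rows has nonzero determinant. A nonzero term of this determinant assigns to each orbit $O$ a sample set $S_O\in\mathcal S$ such that

- the sets $S_O$ lie in pairwise distinct $H$-orbits, and
- $p$ does not divide $|O\cap\mathcal C[S_O]|$.

The set $O\cap\mathcal C[S_O]$ is a disjoint union of orbits of $H_{S_O}$. At least one of them has size not divisible by $p$. Choose $C_O$ in such an orbit.

For each $C\in O$, choose $g_C\in H$ with $g_CC_O=C$, and set $T(C)=g_CS_O$. Suppose $\mathcal L_T^H(S)$ is nonempty. Then $S=hS_O$ for some $h\in H$ and exactly one orbit $O$. It follows that
$$\mathcal L^H_T(S)=\{gC_O\mid g\in H,\ gS_O=S\}=hH_{S_O}C_O.$$
This is an orbit of $H_S=hH_{S_O}h^{-1}$, and its size is not divisible by $p$. $\square$

**Corollary 8** *If the permutation group that $H$ induces on $\mathcal C$ has prime-power order, then $\mathcal C$ has an antichain teacher of order $\mathrm{VCD}_{\min}(\mathcal C)$ with $|\mathcal L_T^H(S)|\le1$ for all $S$.*

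**Proof.** Apply Theorem 7 with the prime $p$ in question. Every orbit of a subgroup of $H$ on $\mathcal C$ has size a power of $p$. Hence every nonempty list has size 1. In particular, the sets $T(C)$ are distinct. As they have equal size, they form an antichain. $\square$

We count 1 as a prime power, so the case of trivial $H$ gives every class an antichain teacher of order $\mathrm{VCD}_{\min}(\mathcal C)$.

Corollary 8 also weakens the convention needed for an *arbitrary* class. Instead of an order on $X$, teacher and learner need only share a rooted binary tree with leaf set $X$, with no order on siblings. The symmetries preserving such a tree form a 2-group. For full neutrality, we obtain the following.

**Corollary 9** *There is a neutral teaching model of complexity $\min\{\mathrm{VCD}_{\min},\mathrm{RTD}\}$ that satisfies all three postulates. It is unambiguous on every class whose symmetries permute the concepts as a group of prime-power order.*

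**Proof.** We choose teachers for Proposition 6. If $\mathrm{RTD}(\mathcal C)\le\mathrm{VCD}_{\min}(\mathcal C)$, choose an optimal recursive teacher with the antichain property. Its images under symmetries are again optimal recursive teachers, so $\mathrm{amb}(T)=1$. Otherwise use Corollary 8, with $H=G$ if $G$ satisfies its hypothesis and with trivial $H$ if not.

It remains to verify monotonicity. A set that preserves a class also preserves each subclass, so $\mathrm{VCD}_{\min}$ is class-monotonic. If $X'$ preserves $\mathcal C$, then every set preserving $\mathcal C{\downarrow}_{X'}$ also preserves $\mathcal C$. So $\mathrm{VCD}_{\min}$ is domain-monotonic. RTD has both properties as well, and they pass to the minimum of two parameters. $\square$

## 5 Bounded Ambiguity for Arbitrary Classes

For a general group, an orbit whose size is prime to $p$ may be very large, so we need a different argument. For a sample set $S$ for $C$, put
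$$\tau(C,S)=|\{gC\mid g\in G_S\}|.$$
This counts the concepts that no neutral learner can tell apart from $C$ when given $S$.

Our starting point is that teaching sets cannot overlap too much, whatever their sizes.

**Lemma 10** *Let $\mathrm{VCD}(\mathcal C)\le d$ and $\mathcal D\subseteq\mathcal C$. For each $C\in\mathcal D$, let $Y(C)$ be the set of instances of a teaching set for $C$ wrt $\mathcal C$. Then at least $|\mathcal D|$ distinct sets of size at most $d$ are contained in some $Y(C)$.*

**Proof.** The indicator function of $\{C\}$ on $\mathcal C$ depends only on the labels in $Y(C)$. By Lemma 3, it lies in the span of the functions $m_A$ with $A\subseteq Y(C)$ and $|A|\le d$. These $|\mathcal D|$ indicator functions are linearly independent. $\square$

We will choose random teaching sets in a coupled way, so that concepts related by a symmetry are forced to share subsets. If $\tau$ were always large, too few distinct subsets would remain.

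**Theorem 11** *For every $d\ge1$ there is a number $t=O(d^3\log(2d))$ with the following property. If $\mathrm{VCD}(\mathcal C)\le d$, then every $C\in\mathcal C$ has a sample set $S$ with $|S|\le d$ and $\tau(C,S)\le4t^d$.*

**Proof.** Put $\varepsilon=1/(c_1d^2)$, $m=\lceil c_2(d/\varepsilon)\log(2/\varepsilon)\rceil$ and $t=8m$. Note that $t\ge2d$.

Fix a $G$-orbit $O\subseteq\mathcal C$. If $|O|=1$, the empty sample suffices, so assume $|O|\ge2$. Let $N$ be the minimum of $\tau(C,S)$ over all $C\in O$ and all sample sets $S$ for $C$ with $|S|\le d$. Since $\tau(gC,gS)=\tau(C,S)$, every concept in $O$ attains this minimum. We show $N\le4t^d$ in four steps.

*Step 1: importance of instances.* By Theorem 2(1), some concept in $O$ has a teaching set wrt $O$ of size at most $1/\varepsilon$. By symmetry, every concept in $O$ has one.

Define a distribution $P_C$ on $X$ as follows. Choose a smallest teaching set for $C$ wrt $O$ uniformly at random, and then choose one of its instances uniformly at random. For all $g\in G$ and all distinct $C,C'\in O$,
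$$P_{gC}(gx)=P_C(x)\qquad\text{and}\qquad P_C(\{x\mid C(x)\ne C'(x)\})\ge\varepsilon. \tag{1}$$

*Step 2: coupled teaching sets.* Let $(\omega_x)_{x\in X}$ be independent exponential random variables of mean 1. Using the same variables for all $C\in O$, define
$$Y(C)=\{x\in X\mid\omega_x\le tP_C(x)\}.$$
For fixed $C$, each instance $x$ belongs to $Y(C)$ independently, with probability $1-e^{-tP_C(x)}$. Thus $Y(C)$ is distributed as the set of instances seen in $K$ independent draws from $P_C$, where $K$ is Poisson with mean $t$.

Chebyshev's inequality gives $\Pr[K<m]\le8m/(7m)^2<1/6$. By (1) and Theorem 2(2), the set $Y(C)$ distinguishes $C$ from all other concepts in $O$ with probability at least $(5/6)(3/4)>1/2$.

Let $F$ be the number of sets of size at most $d$ that are contained in $Y(C)$ for some $C\in O$. For each outcome, apply Lemma 10 to the class $O$ and to those concepts that are distinguished by their sets $Y(C)$. Taking expectations yields
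$$\mathbb E[F]\ge|O|/2. \tag{2}$$

*Step 3: symmetric concepts share subsets.* Fix $A\subseteq X$ with $|A|\le d$, and let $E_C$ be the event $A\subseteq Y(C)$. Partition $O$ into blocks: first group the concepts by their sample set $S$ on $A$, and then split each group into orbits of $G_S$. Every block has at least $N$ members.

Consider the block $\mathcal B$ containing $C$. Each $g\in G_S$ permutes $A$, and by (1),
$$E_{gC}=\{\omega_x\le tP_C(g^{-1}x)\text{ for all }x\in A\}.$$
This event depends only on the permutation that $g$ induces on $A$. So at most $d!$ distinct events occur in $\mathcal B$. They have equal probability, because the $\omega_x$ are independent and identically distributed. Therefore
$$\Pr\Big[\bigcup_{C'\in\mathcal B}E_{C'}\Big]\le d!\,\Pr[E_C]\le\frac{d!}{N}\sum_{C'\in\mathcal B}\Pr[E_{C'}].$$
Summing over the blocks and using $1-e^{-u}\le u$, we get
$$\Pr[A\subseteq Y(C)\text{ for some }C\in O]\le\frac{d!}{N}\sum_{C\in O}\prod_{x\in A}tP_C(x). \tag{3}$$

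*Step 4: counting.* Since $P_C$ has total mass 1, we have $\sum_{|A|=j}\prod_{x\in A}tP_C(x)\le t^j/j!$. Summing (3) over all $A$ gives
$$\mathbb E[F]\le\frac{|O|}{N}\sum_{j=0}^d\frac{d!}{j!}\,t^j\le\frac{|O|\,t^d}{N}\sum_{j=0}^d\Big(\frac dt\Big)^{d-j}\le\frac{2|O|\,t^d}{N}.$$
Together with (2), this implies $N\le4t^d$. $\square$

The sample size in Theorem 11 is optimal. Consider the class of all $d$-element subsets of an $n$-element domain, where $n\ge2d$. A sample of size less than $d$ omits an element of the target. That element can be exchanged with any non-element outside the sample, so $\tau>n-2d$.

To turn Theorem 11 into a teacher, we must also identify the orbit of the target and make the assigned sets distinct.

**Theorem 12** *Let $\mathrm{VCD}(\mathcal C)=d$, and let $r$ be an integer with $1\le r\le d$. Then $\mathcal C$ has an antichain teacher $T$ with*
$$\mathrm{ord}(T)\le2d+r\qquad\text{and}\qquad\mathrm{amb}(T)\le(2d)^{O(d^2/r)}.$$
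*If $G$ acts transitively on $\mathcal C$, then order $d+r$ suffices.*

In particular, $2d+1$ examples give ambiguity $(2d)^{O(d^2)}$, and $3d$ examples give ambiguity $(2d)^{O(d)}$.

**Proof.** Choose a concept $C_O$ in each $G$-orbit $O$. Theorem 7, with $H=G$, provides sample sets $A_O$ for $C_O$ that have size at most $d$ and lie in pairwise distinct $G$-orbits. If there is only one orbit, take $A_O=\emptyset$ instead. Theorem 11 provides sample sets $B_O$ for $C_O$ with $|B_O|\le d$ and $\tau(C_O,B_O)\le4t^d$. Put $s=d$ in the transitive case and $s=2d$ otherwise.

Call $C$ a *candidate* for a sample set $S$ if $C=gC_O$ and $gA_O\cup gB_O\subseteq S$ for some orbit $O$ and some $g\in G$. This relation is $G$-invariant.

Suppose $|S|=s+r\le3d$. There are at most $4^{3d}$ possibilities for the pair $(gA_O,gB_O)$. Its first entry determines $O$. Its second entry then determines the coset $gG_{B_O}$, which leaves at most $4t^d$ possibilities for $gC_O$. Hence $S$ has at most $\Lambda=4(64t)^d$ candidates. Let $n=|X|$.

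*Case 1: $n\ge s+r\Lambda^{1/r}$.* For each concept $C$, fix a sample set of size $s$ for which $C$ is a candidate. Join $C$ to all sample sets for $C$ of size $s+r$ that contain it. In this bipartite graph, every concept has degree
$$\binom{n-s}{r}\ge\Big(\frac{n-s}{r}\Big)^r\ge\Lambda,$$
while every sample set has degree at most $\Lambda$. Counting edges verifies Hall's condition, so there is a matching $T$ that covers all concepts.

The sets $T(C)$ are distinct and have equal size, so $T$ is an antichain teacher. By invariance, every member of $\mathcal L^G_T(S)$ is a candidate for $S$. Thus $\mathrm{amb}(T)\le\Lambda$.

*Case 2: $n<s+r\Lambda^{1/r}$.* Then $n+1\le4d\Lambda^{1/r}$, and Sauer's Lemma gives
$$|\mathcal C|\le(n+1)^d\le(4d)^d\Lambda^{d/r}.$$
Corollary 8, with trivial $H$, provides an antichain teacher of order at most $d$. Its ambiguity is at most $|\mathcal C|$.

Since $\Lambda=(2d)^{O(d)}$ and $r\le d$, the claimed bound holds in both cases. $\square$

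The remaining ambiguity can be removed if the teacher may send a second batch.

**Corollary 13** *Suppose the teacher may send two batches, and the learner knows which is which. Then every class of VC-dimension $d\ge4$ can be taught with $O(d(\log\log d)^2)$ examples to a learner that commutes with all symmetries of the class.*

**Proof.** Take $T$ from Theorem 12 with $r=d$. The first batch is $S=T(C)$. The second is the set that an optimal recursive teacher for the class $\mathcal L_T^G(S)$ assigns to $C$. This class has size $(2d)^{O(d)}$, so Theorem 2(3) gives the size bound.

Recursive teaching is unambiguous, so the two batches determine $C$. The decoding commutes with $G$, because $\mathcal L_T^G(gS)=g\mathcal L_T^G(S)$ and recursive teaching is neutral. $\square$

## 6 A Note on Multiclass Teaching

The argument of Section 4 does not depend on having only two labels. Let $\mathcal C$ be a finite class of functions from $X$ to an arbitrary label set. Here a symmetry may be any permutation of the labeled examples that permutes the graphs of the concepts, so it may also rename labels.

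A *pseudo-cube* on $A\subseteq X$ is a nonempty subclass of $\mathcal C{\downarrow}_A$ in which every member has, for each $x\in A$, a neighbor that differs from it exactly at $x$. The *DS dimension* is the largest size of a set carrying a pseudo-cube [Daniely and Shalev-Shwartz, 2014]. It characterizes multiclass learnability [Brukhim et al., 2022], although it does not bound the size of sample compression schemes [Pabbaraju, 2024].

**Theorem 14** *Let $\mathcal C$ be a finite class of DS dimension $d$. Let $H$ be a group of symmetries that permutes the concepts as a group of prime-power order. Then $\mathcal C$ has an antichain teacher of order $d$ with $|\mathcal L^H_T(S)|\le1$ for all $S$.*

**Proof.** The proofs of Theorem 7 and Corollary 8 apply once we know that the indicators of samples of size $d$ generate all integer-valued functions on $\mathcal C$. A spanning statement of this kind underlies the multiclass Sauer lemma of Hanneke et al. [2026]. We verify the integer version.

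Let $|A|>d$. Since $A$ carries no pseudo-cube, its realized labelings can be listed as $S_1,S_2,\dots$, with instances $x_i\in A$, so that no later labeling differs from $S_i$ only at $x_i$. Obtain $S_i'$ from $S_i$ by deleting the example at $x_i$. Then $\mathbf 1_{S_i}$ equals $\mathbf 1_{S_i'}$ minus a sum of functions $\mathbf 1_{S_j}$ with $j<i$.

By induction on $i$, every $\mathbf 1_{S_i}$ is an integer combination of indicators of samples of size $|A|-1$. Starting from $A=X$ and repeating this reduction proves the claim. $\square$

## 7 Conclusions

The bound VCD does not force ambiguity on classes whose symmetries permute the concepts as a group of prime-power order. On all other classes, about twice as many examples suffice to make the ambiguity independent of the size of the class. Table 1 compares these results with earlier models.

| Neutral model | Worst-case order | Ambiguity | Postulates |
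|---|---|---|---|
| RTD | $\Theta(d^2)$ | 1 | all three* |
| $\mathrm{STD}_{\min}$ | $d$ | unbounded for fixed $d$ | all three |
| **Corollary 9** | $\le d$ | 1 under prime-power symmetry | all three |
| **Theorem 12, $r=1$** | $\le2d+1$ | $(2d)^{O(d^2)}$ | antichain property |
| **Theorem 12, $r=d$** | $\le3d$ | $(2d)^{O(d)}$ | antichain property |

Table 1: Single-batch models on finite classes of VC-dimension $d\ge1$. The asterisk indicates that recursive teachers must first be normalized to antichain teachers.

We do not claim that our teachers arise from subset teaching sequences, that they can be computed efficiently, or that the models from Theorem 12 are monotonic. The main open problem is whether every class has a teacher $T$ with $\mathrm{amb}(T)=1$ and order $O(\mathrm{VCD})$, or even order at most VCD. By Corollary 8, the group acting on the concepts of any counterexample must have order divisible by two different primes.
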